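\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\ZR}{Z_{\mathrm{R}}}
\newcommand{\ZD}{Z_{\mathrm{D}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sm}{\setminus}

\begin{document}

\title{Randomized Minmax Regret for Steiner Forest\\ and Other Constrained Forest Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mastin, Jaillet and Chin showed that randomized minmax regret problems are polynomial solvable whenever the nominal problem is, and asked for approximation algorithms when the nominal problem is NP-hard. Under interval uncertainty, constant guarantees are known for the traveling salesman and Steiner tree problems. We obtain such a guarantee for the Steiner forest problem, and more generally for every constrained forest problem of Goemans and Williamson. In deterministic polynomial time we find a solution whose maximum regret is $O(\ZR+F^*(c^-))$, where $\ZR$ is the randomized minmax regret and $F^*(c^-)$ is the nominal optimum at the lower cost bounds. The second term cannot be removed unless $\mathrm{P}=\mathrm{NP}$. With mixed strategies, the guarantee extends to any union of interval scenarios and does not depend on their number. The constants are absolute, though very large. The main tool is an algorithm that improves a given forest whenever some exchange, of any size, removes a sufficiently large constant multiple of the weight that it adds. The same tool solves all $O(1)$-stable instances of these problems exactly.
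\end{abstract}

\section{Introduction}
A network must often be designed before the costs of its links are known. If each cost is only known to lie in an interval, a natural measure of a design is its \textit{regret}, the amount by which its cost exceeds that of the best design in hindsight. The \textit{minmax regret} objective asks for a design whose largest possible regret is smallest \cite{ky97,aissi09}.

Mastin, Jaillet and Chin \cite{mjc} studied the version of this game in which the optimizing player commits to a probability distribution over solutions, and the adversary then chooses costs without seeing the outcome of the draw. They proved that its value $\ZR$ and an optimal distribution can be computed in polynomial time, under interval or discrete scenario uncertainty, provided that the problem with known costs (the \textit{nominal problem}) is polynomial solvable. They identified NP-hard nominal problems as an important next step, and pointed out that a nominal approximation algorithm does not immediately help. Indeed, if an unavoidable link has a very wide cost interval, then an error that is small relative to the midpoint cost of the network may be enormous relative to the regret.

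Some relaxation of the objective is needed in this setting, since for intervals of length zero any multiplicative approximation of the regret solves the nominal problem exactly. Following Ganesh, Maggs and Panigrahi \cite{gmp}, one asks for a solution whose cost under every possible cost vector $c$ is at most $\alpha$ times the optimum $F^*(c)$ plus $\beta$ times the minmax regret. They achieved constant $\alpha$ and $\beta$ for the traveling salesman and Steiner tree problems. In both problems a solution is connected. To our knowledge, no such result was known for the Steiner forest problem, in which one must also decide which demands should share a component.

In this paper we treat the whole class of \textit{constrained forest problems} defined by proper functions \cite{gw95}. It includes Steiner forest, point-to-point connection and exact tree partitioning. For costs in intervals $[c_e^-,c_e^+]$, we give a deterministic polynomial time algorithm that returns a feasible set $X$ with
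\[
c(X)-F^*(c)\;\le\; C\,\bigl(\ZR+F^*(c^-)\bigr)\qquad\text{for all } c^-\le c\le c^+,
\]
where $C$ is an absolute constant (Theorem \ref{thm:interval}). Thus $\alpha=C+1$ and $\beta=C$, and the benchmark is the best mixed strategy. We then allow the adversary to choose among $k$ different systems of intervals, a model that contains both kinds of uncertainty considered in \cite{mjc}. A single solution must then lose a factor $k$, but we find a mixed strategy with a constant guarantee (Theorem \ref{thm:union}). Our constants are far too large for practical use, and we have not tried to optimize them.

The results rest on an exchange theorem for the nominal problem (Theorem \ref{thm:exchange}). Suppose that $X$ is feasible and that some unknown feasible $Y$ satisfies $w(X\sm Y)>\gamma\, w(Y\sm X)$ for a large constant $\gamma$. Then we can find a solution lighter than $X$, however small the difference between $X$ and $Y$ is compared with their total weight. The difficulty is that the exchange may join many trees of $X$ in a pattern of large girth, so that no small part of it is worthwhile. We show that it nevertheless leaves a trace at a single scale of weights. This trace is either a worthwhile union of cycles, or a set of vertices each of which has three cheap, nearly disjoint and valuable paths back to the set. The first can be found by matching techniques and the second by repeated deletion of vertices, and either one can be turned into an improvement.

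Related work is discussed next, and Section \ref{sec:def} contains the definitions. Section \ref{sec:improve} proves the exchange theorem. Section \ref{sec:interval} applies it to interval uncertainty, and Section \ref{sec:union} adds discrete scenarios. Section \ref{sec:conclusion} concludes.

\subsection{Related Work}
For polynomial solvable nominal problems with interval costs, Kasperski and Zieli\'nski \cite{kz06} showed that an optimal solution for the midpoint costs has at most twice the minmax regret. Mastin et al.\ \cite{mjc} strengthened this bound to $2\ZR$. For many NP-hard nominal problems, the exact deterministic problem is $\Sigma_2^p$-complete; see Gr\"une, Orlin and Wulf \cite{gow}.

The closest work is that of Ganesh et al.\ \cite{gmp}, who obtained $(\alpha,\beta)=(4.5,3.75)$ for the traveling salesman problem and $(2755,64)$ for Steiner tree. For Steiner tree their constants are much better than ours. They separate approximately over a regret linear program and then round. Their separation routine for Steiner tree is a local search that bounds the weight of $X\sm Y$ by a multiple of the weight of $Y\sm X$, and we take from them the idea that such \textit{difference approximations} are the right tool. Klasing, M\"omke and Naquin \cite{kmn} recently developed their approach into a general framework. Difference approximations also appear as the certified algorithms of Makarychev and Makarychev \cite{mm20}, which solve instances that are stable in the sense of Bilu and Linial \cite{bl12}.

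With known costs, Steiner forest and the other constrained forest problems have $2$-approximation algorithms \cite{akr95,gw95}. Gupta and Kumar \cite{gk15} analyzed a greedy algorithm for Steiner forest, and Gro\ss{} et al.\ \cite{gross18} a local search. Graphs of large girth defeat small exchanges, and the algorithm of \cite{gross18} overcomes this by optimizing a modified objective. All of these analyses bound the total weight of the solution rather than a difference. The twin edges used below are modeled on the compatible edges of \cite{gross18}.

Finally, computing a mixed strategy against finitely many linear objectives from an approximation algorithm is a standard use of the ellipsoid method \cite{gls,cv02}; see Kawase and Sumita \cite{ks19} for related results in robust optimization. We use this technique in Section \ref{sec:union}.

\section{Definitions}
\label{sec:def}
Let $G=(V,E)$ be an undirected graph with $n$ edges, possibly parallel. For a vector $a$ and a set $Z\subseteq E$ we write $a(Z)=\sum_{e\in Z}a_e$. Subgraphs, paths and cycles are identified with their edge sets. For $H\subseteq E$ and $S\subseteq V$, let $\delta_H(S)$ be the set of edges of $H$ with exactly one end in $S$.

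A function $f:2^V\to\{0,1\}$ is \textit{proper} if $f(V)=0$, $f(S)=f(V\sm S)$ for all $S$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. It is given by an evaluation oracle. The feasible sets and the nominal problem are
\[
\mc F:=\{T\subseteq E:\ \delta_T(S)\neq\emptyset \text{ whenever } f(S)=1\},\qquad F^*(c):=\min_{T\in\mc F}c(T).
\]
We assume $E\in\mc F$. In the Steiner forest problem, $f(S)=1$ when $S$ separates one of a given list of vertex pairs. In point-to-point connection, $f(S)=1$ when $S$ contains unequal numbers of sources and sinks.

Call $S$ \textit{neutral} if $f(S)=0$. Neutral sets are closed under complements and disjoint unions, and hence under differences of nested sets. Consequently $T$ is feasible if and only if every component of $(V,T)$ is neutral, and inclusionwise minimal feasible sets are forests. Moreover, adding or removing a whole component of a feasible set does not affect whether a vertex set is neutral.

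For a compact set $\mc C$ of nonnegative cost vectors, the maximum regret of $X\in\mc F$ and the deterministic and randomized minmax regret are
\begin{gather*}
R_{\max}(X):=\max_{c\in\mc C}\bigl(c(X)-F^*(c)\bigr),\qquad \ZD:=\min_{X\in\mc F}R_{\max}(X),\\
\ZR:=\min_{y}\max_{c\in\mc C}\bigl(\E_{T\sim y}\,c(T)-F^*(c)\bigr),
\end{gather*}
where $y$ ranges over distributions on $\mc F$. Clearly $\ZR\le\ZD$. A \textit{box} is a set $\mc I=\{c: c^-\le c\le c^+\}$ with $0\le c^-\le c^+$. After scaling, we take all bounds to be integers. The following inequality is one direction of the formula for maximum expected regret in \cite{mjc}.

\begin{lma}
\label{lma:regret}
Suppose that $\mc C$ contains the box $\mc I$, and let $T$ be drawn from an optimal mixed strategy. Then every $X\in\mc F$ satisfies $\E\,c^+(T\sm X)\le \E\,c^-(X\sm T)+\ZR$.
\end{lma}
\begin{proof}
Let $c$ equal $c^-$ on $X$ and $c^+$ elsewhere. Then $c^+(T\sm X)-c^-(X\sm T)=c(T)-c(X)\le c(T)-F^*(c)$. Now take expectations.
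\end{proof}

We also need some standard facts about cycles \cite{oxley}. An edge set is \textit{even} if all its degrees are even; such a set has no bridges. Two non-bridge edges of $H\subseteq E$ are \textit{in series} if they lie on the same cycles of $H$. For distinct non-bridges $g,h$, this holds exactly when $\{g,h\}=\delta_H(S)$ for some $S$. The equivalence classes are the \textit{series classes} of $H$.

A family of series classes is \textit{independent} if each member lies on a cycle that avoids the other members. Equivalently, deleting one edge from each member leaves the components of $H$ unchanged. The independent families form a matroid, the simplification of the bond matroid of $H$. Rank and span will refer to this matroid. A cycle that avoids a family also avoids its span.

\begin{lma}
\label{lma:three}
A family of series classes of rank $r$ has at most $3r$ members.
\end{lma}
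\begin{proof}
Pick one edge from each of the $m$ members and contract all other edges of $H$. If the resulting multigraph has $v$ vertices and $q$ components, then $r=m-v+q$. Its nonempty cuts have at least three edges, because no picked edge is a bridge and no two are in series. So every vertex that is not a component by itself has degree at least three, and $v-q\le 2m/3$.
\end{proof}

\section{Improving a Solution}
\label{sec:improve}
In this section there is no uncertainty. Fix nonnegative integer weights $w$ and a minimal feasible forest $X$. Set $\gamma:=10^9$ and
\[
\Delta(X):=\max_{Y\in\mc F}\bigl(w(X\sm Y)-\gamma\,w(Y\sm X)\bigr)\ \ge 0 .
\]
Our goal is to reduce $w(X)$ by an inverse polynomial fraction of $\Delta(X)$, so we may assume $X\ne\emptyset$. We first estimate how much of $X$ can be removed once a given set of edges has been added. We then describe a search for a good set to add, and finally prove that the search succeeds.

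\subsection{Savings}
Two distinct edges $g,h\in H$ are \textit{twins in $H$} if $\{g,h\}=\delta_H(S)$ for some neutral $S$. For $e\in X$, let $K(e)$ consist of $e$ and its twins in $X$. Up to whole trees of $X$, only a constant number of sets $S$ have a given pair as $\delta_X(S)$, so $K(e)$ can be computed in polynomial time. Define the \textit{saving} of $Z\subseteq E$ and the \textit{value} of $H\subseteq E$ by
\[
\nu(Z):=\max_{e\in X}w(Z\cap K(e)),\qquad \val(H):=\sum_{\sigma\text{ a series class of }H}\nu(\sigma).
\]
The function $\nu$ is monotone and subadditive. In particular, $\val(H)\ge\nu(H)$ when $H$ is even.

\begin{lma}
\label{lma:val}
If $H\subseteq H'$, then $\val(H)\le\val(H')$. For every $H$, one can find in polynomial time an independent family of series classes whose savings sum to at least $\val(H)/3$.
\end{lma}
\begin{proof}
Every series class of $H$ is covered by series classes of $H'$, and each class of $H'$ meets at most one class of $H$. Monotonicity and subadditivity of $\nu$ give the first claim. For the second, sort the classes by nonincreasing saving and run the matroid greedy algorithm. By Lemma \ref{lma:three}, it selects at least $i$ of the first $3i-2$ classes whenever there are that many.
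\end{proof}

The next two lemmas show that the value measures the removable weight up to a constant factor. They are the only places in this section where the function $f$ matters.

\begin{lma}
\label{lma:complete}
Every $Y\in\mc F$ satisfies $w(X\sm Y)\le\val(X\cup Y)$.
\end{lma}
\begin{proof}
Let $H=X\cup Y$. If $\delta_H(S)\subseteq X\sm Y$, then $\delta_X(S)=\delta_H(S)$, and $S$ is neutral because $Y$ is feasible. If some $e\in X\sm Y$ were a bridge of $H$, both sides of $e$ in its tree of $X$ would therefore be neutral, contradicting the minimality of $X$. So $X\sm Y$ is covered by the series classes of $H$. By the same observation, two edges of $X\sm Y$ in one class $\sigma$ are twins in $X$. Hence $w(\sigma\cap(X\sm Y))\le\nu(\sigma)$, and we sum over $\sigma$.
\end{proof}

\begin{lma}
\label{lma:sound}
Given $H\subseteq E$, one can find in polynomial time a set $X'\in\mc F$ with
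\[
w(X')\le w(X)+w(H\sm X)-\val(H)/6 .
\]
\end{lma}
\begin{proof}
By Lemma \ref{lma:val} we may replace $H$ with $H\cup X$, so $H$ contains $X$ and is feasible.

\emph{Step 1: every series class $\sigma$ of $H$ contains a set $Z$ of pairwise twins in $H$ with $w(Z)\ge\nu(\sigma)/2$.}
For two directed edges $g,h$ of $X$, say that $S$ \textit{links} them if $\delta_X(S)=\{g,h\}$ and one of them enters $S$ while the other leaves it. Two sets that link the same directed edges agree up to complementation and whole trees of $X$. Thus either both are neutral or neither is.

Choose $e$ with $\nu(\sigma)=w(\sigma\cap K(e))$ and direct it arbitrarily. Direct every other $g\in\sigma\cap K(e)$ so that a neutral set links $e$ and $g$. Take a cycle of $H$ containing $\sigma$. For one of its two orientations, the set $Z$ of edges of $\sigma\cap K(e)$ that point along the cycle has weight at least $\nu(\sigma)/2$.

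Let $g,h\in Z$ be distinct, and let $\delta_H(S)=\{g,h\}$. The cycle enters $S$ once and leaves it once, so $S$ links $g$ and $h$. We must show that $S$ is neutral. This is immediate if $e\in\{g,h\}$. Otherwise $e,g,h$ are three edges, each two of which are linked by some set. Two linked edges in the same tree of $X$ point the same way along the tree path that contains them. Hence their head sides are nested, where the \textit{head side} of an edge is the part of its tree that contains its head once the edge is deleted.

Label each vertex by the number, modulo $3$, of head sides of $e,g,h$ that contain it. Within one tree these head sides form a chain, so the tails of the corresponding edges receive consecutive labels. By adding a suitable constant to the labels in each tree, we can make the three tails have distinct labels. The label increases by one along each of $e,g,h$ and is constant along all other edges of $X$. Therefore the three label classes partition $V$ and link the pairs $\{e,g\}$, $\{e,h\}$ and $\{g,h\}$, in some order. The classes linking the first two pairs are neutral. So the third is neutral, and hence so is $S$.

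\emph{Step 2: if $H'$ is feasible and $Z$ is a set of pairwise twins in $H'$ on a common cycle of $H'$, then $H'\sm Z$ is feasible.}
This is clear for $|Z|\le1$. Otherwise, a component of $H'\sm Z$ that is not a component of $H'$ contains an arc of the cycle between two consecutive edges $g,h$ of $Z$. Take a neutral $S$ with $\delta_{H'}(S)=\{g,h\}$. After complementing and removing whole components, we may assume that $S$ contains this arc and lies within one component of $H'$. The rest of the cycle is outside $S$, so no other edge of $Z$ touches $S$. A path in $H'$ from a vertex of $S$ to the arc cannot leave $S$ before it reaches the arc. So $S$ is the component in question, and it is neutral.

\emph{Step 3.} Take the independent family from Lemma \ref{lma:val}, and delete the set $Z$ of each member in turn. Each member lies on a cycle that avoids the others, and twins remain twins when other edges are deleted. Step 2 therefore applies every time. The deleted weight is at least $\val(H)/6$.
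\end{proof}

Define the \textit{price} of $Z\subseteq E$ as $\pi(Z):=7\,w(Z\sm X)$. For $b>0$, call $H$ \textit{$b$-profitable} if
\[
\val(H)\ge\max\{\pi(H),b\}.
\]
By Lemma \ref{lma:sound}, a $b$-profitable set reduces $w(X)$ by at least $\val(H)/6-\val(H)/7\ge b/42$.

\subsection{Search at a Fixed Scale}
Fix $b>0$. The search consists of two tests. In the first, for each $e\in X$, we maximize $w(D\cap K(e))-\pi(D)$ over even sets $D\subseteq E$. This is a minimum weight $\emptyset$-join problem with weights of both signs, which is polynomial solvable \cite{ej73}. If some maximum exceeds $b$, the maximizer is $b$-profitable. Otherwise we have
\begin{equation}
\label{eq:even}
\nu(D)\le\pi(D)+b\qquad\text{for every even } D\subseteq E .
\end{equation}
Informally, two cheap paths with the same ends then offer nearly the same saving. This allows the second test to consider shortest paths only.

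For each vertex $o$, fix a shortest path tree of $G$ rooted at $o$ with respect to $\pi$, and let $P(o,v)$ be its path from $o$ to $v$. A \textit{fork at $o$} is a triple of vertices $a_1,a_2,a_3$, called its \textit{tips}, such that the paths $P_i=P(o,a_i)$ satisfy
\begin{equation}
\label{eq:fork}
\pi(P_i)\le 3b,\qquad \nu(P_i)\ge1900\,b,\qquad \nu(P_i\cap P_j)\le14\,b\quad(i\ne j).
\end{equation}
A set $W\subseteq V$ is \textit{closed} if every $o\in W$ has a fork with all tips in $W$. The second test computes the largest closed set. It starts from $W=V$ and repeatedly deletes a vertex that has no fork with all tips in $W$. This takes polynomial time, since there are at most $|V|^4$ forks.

\begin{lma}
\label{lma:closed}
Suppose that \eqref{eq:even} holds. Given a nonempty closed set $W$, one can find a $b$-profitable set in polynomial time.
\end{lma}
\begin{proof}
For each $o\in W$, fix a fork with tips in $W$. Let $U(o)$ be the set of vertices $v$ on its three paths with $\nu(P(o,v))<900b$. This set contains $o$ and meets each of the paths in an initial segment.

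If $a_i$ is a tip of the fork at $o$, then $U(o)\cap U(a_i)=\emptyset$. Indeed, suppose that $v$ lies in both. The symmetric difference $D$ of $P_i$, $P(o,v)$ and $P(a_i,v)$ is even and has price at most $9b$. By \eqref{eq:even},
\[
\nu(P_i)\le\nu(D)+\nu(P(o,v))+\nu(P(a_i,v))<1810\,b,
\]
which contradicts \eqref{eq:fork}.

\emph{Construction.} Choose a maximal $W_0\subseteq W$ whose sets $U(o)$ are pairwise disjoint, and let $N=|W_0|\ge1$. For $o\in W_0$ and each tip $a_i$ of its fork, maximality gives $o'\in W_0$ and a vertex $v\in U(a_i)\cap U(o')$. By the previous paragraph, $o'\ne o$. Let $H$ be the union of all these paths $P_i$ and $P(a_i,v)$. Then $\pi(H)\le18bN$.

For $o\in W_0$, direct its three paths away from $o$. The \textit{leg} of $P_i$ is the set of edges of $P_i$ that have their tail in $U(o)$ and lie on neither of the other two paths. The edges with tail in $U(o)$ form a prefix of $P_i$ of saving at least $900b$. The edges shared with the other paths form a prefix equal to one of the sets $P_i\cap P_j$. So each of the $3N$ legs has saving at least $886b$.

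\emph{Claim: if one edge is chosen from each leg, in any way, then the set $J$ of chosen edges meets at least $N/2$ series classes of $H$.}
Contract the components of $H\sm J$ and discard isolated nodes, obtaining a multigraph with edge set $J$.

For $o\in W_0$, the part of $P_i$ before its chosen edge lies inside $U(o)$ and contains no edge of $J$. Hence the tails of the three edges chosen for $o$ belong to the node of $o$. Since the sets $U(o)$ are disjoint, a node containing $t\ge1$ vertices of $W_0$ has degree at least $3t$.

Any other node contains the head of an edge $g$ chosen from a path $P_i$ of some $o\in W_0$. From this head, walk along $P_i$ to $a_i$, then along $P(a_i,v)$, and then along $P(o',v)$ back to $o'$. The walk stays in $H$. It does not use $g$, because its last two pieces lie in $U(a_i)$ and $U(o')$, while the tail of $g$ is in $U(o)$. It ends in a different node, so it leaves the present node by a second edge of $J$. This node thus has degree at least two.

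Summing $\deg/2-1$ over the nodes shows that $|J|$ exceeds the number of nodes by at least $N/2$. So at least $N/2$ edges of $J$ can be deleted together without changing the components of $H$. None of them is a bridge and no two are in series, which proves the claim.

\emph{The value of $H$.} Discard every leg that contains a bridge of $H$, and choose that bridge for it. Next, as long as some series class meets at least $12$ remaining legs, discard those legs and choose their edges in that class. This happens at most $N/4$ times. Choosing edges from the other legs arbitrarily, we see from the claim that at least $N/4$ legs remain. Each of them is covered by series classes, and each class meets at most $11$ of them. Therefore $11\val(H)\ge886b\cdot N/4$, and $\val(H)\ge20bN\ge\max\{\pi(H),b\}$.
\end{proof}

\subsection{Existence of a Good Scale}
The savings in a good exchange may be spread over many orders of magnitude, and simply keeping the best order of magnitude would lose a logarithmic factor. We avoid this loss by comparing the sorted prices in an extremal exchange with its sorted savings.

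A \textit{chorded forest} is a subgraph of $G$ consisting of a forest $\Phi$ and paths called \textit{chords}, with the following properties. The edges and interior vertices of a chord belong neither to $\Phi$ nor to another chord. The two ends of a chord, which may coincide, lie in the same tree of $\Phi$. Every tree of $\Phi$, possibly a single vertex, contains the ends of some chord.

\begin{lma}
\label{lma:scale}
If $\Delta(X)>0$, then there is a power of two $b$ with
\[
\max\Bigl\{2^{-15},\ \frac{\Delta(X)}{6\cdot10^4\,n^3}\Bigr\}\le b\le w(E)
\]
and a chorded forest with $M\ge1$ chords, such that every chord has saving at least $2000b$ and the total price is less than $Mb/10$.
\end{lma}
\begin{proof}
Let $\Gamma=\gamma/21$. Choose $H\subseteq E$ and an independent family $\sigma_1,\dots,\sigma_m$ of its series classes so as to maximize
\begin{equation}
\label{eq:extremal}
\sum_{i=1}^m\nu(\sigma_i)-\Gamma\,\pi(H).\end{equation}
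Applying Lemmas \ref{lma:val} and \ref{lma:complete} to $X\cup Y$, where $Y$ attains $\Delta(X)$, shows that the maximum is at least $\Delta(X)/3$. We may assume that $H$ has no bridges. Put $g_i=\nu(\sigma_i)$, ordered so that $g_1\ge\dots\ge g_m$, and put $g_i=0$ for $i>m$. Then $g_1\ge\Delta(X)/(3n)$.

\emph{Prices are bounded by savings.} Fix $i\ge1$, and let $\tau$ be a series class outside the span of $\{\sigma_l:l<i\}$. By matroid exchange, there is an independent family consisting of $\tau$ and all the $\sigma_l$ except at most one, whose index is at least $i$. The retained $\sigma_l$ lie on cycles that avoid $\tau$ and each other. They are therefore contained in distinct, independent series classes of $H\sm\tau$. Maximality in \eqref{eq:extremal} now gives $\Gamma\pi(\tau)\le g_i$. The span contains at most $3(i-1)$ classes, by Lemma \ref{lma:three}. So if $p_1\ge p_2\ge\cdots$ are the prices of all series classes of $H$, then
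\[
p_l\le g_{\lceil l/3\rceil}/\Gamma\qquad\text{for all } l .
\]

\emph{Choice of scale.} Let $j$ maximize $j^2g_j$. Then $g_j\ge g_1/n^2>0$ and $p_l\le9j^2g_j/(\Gamma l^2)$. Obtain $H_1$ from $H$ by deleting the $\lfloor j/2\rfloor$ classes of highest price. We have
\begin{equation}
\label{eq:price}
\pi(H_1)\le\frac{9j^2g_j}{\Gamma}\sum_{l>j/2}\frac1{l^2}\le\frac{36\,j\,g_j}{\Gamma}.
\end{equation}
A basis of the deleted family can be extended to an independent family by $N=\lceil j/2\rceil$ of the classes $\sigma_1,\dots,\sigma_j$. Call these $N$ classes \textit{kept}. Each has saving at least $g_j$ and lies on a cycle of $H_1$ that avoids the other kept classes.

\emph{From classes to paths.} Pick an edge $e_i$ in each kept class $\sigma_i$, and take a maximal forest of $H_1$ with these edges removed. Each $e_i$ closes a cycle $C_i$ with the forest. This cycle contains $\sigma_i$ and avoids the other kept classes. The union $H_2$ of the cycles $C_i$ has no bridges, and its cycle space has these $N$ cycles as a basis.

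Split $H_2$ into \textit{threads}, the maximal paths (possibly closed) whose interior vertices have degree two. There are at most $3N$ threads. Indeed, a component of cycle rank one is a single thread, while a component of cycle rank $r\ge2$ is a subdivision of a graph of minimum degree at least three, which has at most $3(r-1)$ edges. A thread that meets a kept class $\sigma_i$ lies on $C_i$ and on no other $C_l$, so it meets no other kept class. Consequently, at least $N/2$ kept classes meet at most five threads each. For each such class $\sigma_i$, subadditivity gives a thread $Q_i$ that meets it and has $\nu(Q_i)\ge g_j/5$.

Let $M\ge j/4$ be the number of these threads. The union of the corresponding cycles $C_i$ is a chorded forest with chords $Q_i$. To see this, note that every cycle in the union is a sum of the $C_i$ and so contains a chord, and that $C_i\sm Q_i$ joins the ends of $Q_i$ without using a chord.

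Finally, let $b$ be the power of two with $10^4b\le g_j<2\cdot10^4b$. The stated bounds on $b$ hold because $g_j$ is a positive integer with $\Delta(X)/(3n^3)\le g_j\le w(E)$. Every chord has saving at least $2000b$. By \eqref{eq:price}, the total price is at most $36\cdot4M\cdot2\cdot10^4\,b/\Gamma<Mb/10$.
\end{proof}

\begin{lma}
\label{lma:core}
Let $b$ be as in Lemma \ref{lma:scale}. If \eqref{eq:even} holds, then there is a nonempty closed set.
\end{lma}
\begin{proof}
Take the chorded forest from Lemma \ref{lma:scale}, and let $\Pi<Mb/10$ be its price. By \eqref{eq:even}, a cycle that contains a chord has price at least $1999b$. In particular, $\Phi$ has at most $\Pi/b$ trees.

Walk around each tree of $\Phi$, traversing every edge twice. Cut the walk into pieces as follows: extend the current piece while its price stays at most $b$, then skip the next edge and begin a new piece. Each piece traces a subtree of price at most $b$, which we call a \textit{hub}. The hubs cover all vertices of $\Phi$, although they may overlap. Every piece except the last in its tree has price more than $b$ when taken with the skipped edge. So there are at most $\Pi/b+2\Pi/b<0.3M$ hubs. Also, more than $0.9M$ chords have price at most $b$.

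Assign each vertex of $\Phi$ to a hub containing it, and regard the chords of price at most $b$ as edges of a multigraph on the hubs. This multigraph has more than twice as many edges as nodes. Repeatedly deleting a node with at most two incident edges therefore leaves a nonempty subgraph in which every node has at least three.

For each remaining hub $A$, choose three remaining chords $Q_1,Q_2,Q_3$ at $A$, leading to hubs $A_1,A_2,A_3$. The four hubs $A,A_1,A_2,A_3$ are pairwise vertex-disjoint, since otherwise at most three of them and at most two of the chords would contain a cycle through a chord, of price at most $5b$. Let $o_A$ be the median, in the tree $A$, of the ends of the three chords. The paths in $A$ from $o_A$ to these ends are then edge-disjoint. We claim that the vertices $o_A$ form a closed set.

Let $R_i$ be the path from $o_A$ to $o_{A_i}$ through $A$, $Q_i$ and $A_i$. The three paths $R_i$ are edge-disjoint, with $\pi(R_i)\le3b$ and $\nu(R_i)\ge2000b$. The shortest path $P_i=P(o_A,o_{A_i})$ also has price at most $3b$. The symmetric difference $D_i$ of $P_i$ and $R_i$ is even, so $\nu(D_i)\le7b$ by \eqref{eq:even}. It follows that $\nu(P_i)\ge1993b$. For $i\ne j$ we have $P_i\cap P_j\subseteq D_i\cup D_j$, and hence $\nu(P_i\cap P_j)\le14b$. This verifies \eqref{eq:fork}.
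\end{proof}

We can now state the exchange theorem.

\begin{thm}
\label{thm:exchange}
There is a deterministic polynomial time algorithm that, given a proper function, nonnegative integer weights $w$ and a minimal feasible set $X$, returns a minimal feasible set $X'$ with
\[
w(X)-w(X')\ \ge\ \frac{1}{\gamma n^3}\,\max_{Y\in\mc F}\bigl(w(X\sm Y)-\gamma\,w(Y\sm X)\bigr).
\]
\end{thm}
\begin{proof}
Run the two tests for every power of two $b$ in $[2^{-15},w(E)]$. Apply Lemma \ref{lma:sound} to each profitable set obtained from the first test or from Lemma \ref{lma:closed}. Take the lightest of the resulting sets and $X$ itself, and delete edges until it is minimal. Suppose that $\Delta(X)>0$, and consider the scale $b$ of Lemma \ref{lma:scale}. Either the first test finds a $b$-profitable set, or \eqref{eq:even} holds and Lemmas \ref{lma:core} and \ref{lma:closed} provide one. The weight thus decreases by at least $b/42\ge\Delta(X)/(\gamma n^3)$.
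\end{proof}

The \textit{descent algorithm} for weights $w$ starts from any minimal feasible set and applies Theorem \ref{thm:exchange} for $\lceil2\gamma n^3\ln(w(E)+2)\rceil+1$ rounds. Its running time is polynomial in the size of the graph and the bit length of $w$.

\begin{lma}
\label{lma:descent}
Let $\theta\ge0$, and suppose that $\Delta(X)\ge(w(X)-\theta)/2$ for every minimal feasible $X$. Then the output of the descent algorithm has weight at most $\theta$.
\end{lma}
\begin{proof}
The weight never increases, and initially $w(X)-\theta\le w(E)$. While $w(X)-\theta$ is positive, each round multiplies it by at most $1-1/(2\gamma n^3)$. By integrality, each such round also reduces it by at least one. So it is less than one before the last round and nonpositive afterwards.
\end{proof}

An instance is \textit{$\lambda$-stable} \cite{bl12} if some $T^*\in\mc F$ remains the unique optimum whenever each weight is multiplied by its own factor from $[1,\lambda]$.

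\begin{coro}
The $2\gamma$-stable instances of Steiner forest, and of every other constrained forest problem, can be solved exactly in polynomial time.
\end{coro}
\begin{proof}
Multiplying the weights on $T^*$ by $2\gamma$ shows that $w(X\sm T^*)\ge2\gamma\,w(T^*\sm X)$ for all $X\in\mc F$. Hence $\Delta(X)\ge w(X\sm T^*)/2\ge(w(X)-w(T^*))/2$. Apply Lemma \ref{lma:descent} with $\theta=w(T^*)$.
\end{proof}

\section{Interval Uncertainty}
\label{sec:interval}
We return to regret, with $\mc C$ equal to a box $\mc I$. In place of the midpoint costs, we use the weights
\[
w:=c^++2\gamma\,c^- .
\]
For these weights, an optimal mixed strategy behaves like the optimum of a stable instance, up to an additive error. Let $T$ be drawn from such a strategy, and set $B:=\ZR+F^*(c^-)$. The strategy is used only in the analysis.

\begin{lma}
\label{lma:stable}
Every $X\in\mc F$ satisfies
\[
\E\,w(T\sm X)\le\frac1{2\gamma}\,\E\,w(X\sm T)+(2\gamma+1)B .
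\]
\end{lma}
\begin{proof}
Since $c^-\in\mc I$, we have $\E\,c^-(T)\le B$. Together with Lemma \ref{lma:regret}, this gives $\E\,w(T\sm X)\le\E\,c^-(X\sm T)+\ZR+2\gamma B$. It remains to note that $c^-\le w/(2\gamma)$ and $\ZR\le B$.
\end{proof}

This brings us to the main result. Let $C:=5\gamma^2$.

\begin{thm}
\label{thm:interval}
For every constrained forest problem under interval uncertainty, the descent algorithm with weights $c^++2\gamma c^-$ returns, in deterministic polynomial time, a feasible set $X$ with
\[
R_{\max}(X)\le C\,\bigl(\ZR+F^*(c^-)\bigr).
\]
In particular, $c(X)\le(C+1)F^*(c)+C\ZR$ for every $c\in\mc I$.
\end{thm}
\begin{proof}
Write $L=(2\gamma+1)B$. For a minimal feasible $X$, let $d=\E\,w(X\sm T)$ and $d'=\E\,w(T\sm X)$. Then $d-d'=w(X)-\E\,w(T)$, and Lemma \ref{lma:stable} gives $d'\le d/(2\gamma)+L$. Averaging the definition of $\Delta(X)$ over $Y=T$, we obtain
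\[
\Delta(X)\ge d-\gamma d'\ge\frac d2-\gamma L\ge\frac12\bigl(w(X)-\E\,w(T)-2\gamma L\bigr).
\]
Lemma \ref{lma:descent} applies with $\theta=\E\,w(T)+2\gamma L$, so the output satisfies $d-d'\le2\gamma L$. Using Lemma \ref{lma:stable} again gives $(1-\frac1{2\gamma})d\le(2\gamma+1)L$, and hence $d\le(2\gamma+3)L$. For every $c\in\mc I$,
\[
c(X)\le\E\,c(T)+\E\,c^+(X\sm T)\le F^*(c)+\ZR+d\le F^*(c)+5\gamma^2B .
\]
The last assertion follows from $F^*(c^-)\le F^*(c)$.
\end{proof}

\begin{coro}
If $F^*(c^-)=0$, for example if all lower bounds are zero, then the descent algorithm is a $C$-approximation algorithm for both the deterministic and the randomized minmax regret problem.
\end{coro}
\begin{proof}
In this case $\ZR\le\ZD\le R_{\max}(X)\le C\ZR$.
\end{proof}

In general, a term proportional to $F^*(c^-)$ is unavoidable unless $\mathrm P=\mathrm{NP}$. When $c^-=c^+$ we have $\ZR=0$, and Steiner tree is NP-hard to approximate within any factor below $96/95$ \cite{cc08}.

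\section{Combined Interval and Discrete Scenario Uncertainty}
\label{sec:union}
Now let $\mc C=\mc I_1\cup\dots\cup\mc I_k$, where the box $\mc I_i$ has bounds $c^{i,-}$ and $c^{i,+}$, and $k$ is part of the input. Interval uncertainty is the case $k=1$, and discrete scenario uncertainty is the case in which every box is a point.

Here the optimizing player has to randomize, as an example from \cite{mjc} shows. Suppose that two vertices must be connected by one of $k\ge2$ parallel edges, and that scenario $i$ gives cost one to edge $i$ and cost zero to the others. The nominal optimum is always zero and $\ZR=1/k$, but every single solution has maximum regret one.

We use Theorem \ref{thm:interval} to replace each box by a single nonnegative linear objective, and then hedge among these objectives.

\begin{thm}
\label{thm:union}
For every constrained forest problem and every union of $k$ boxes, one can compute in deterministic polynomial time a distribution $y$ on polynomially many feasible sets such that
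\[
\E_{T\sim y}\,c(T)-F^*(c)\le(3C+2)\bigl(\ZR+F^*(c^{i,-})\bigr)\qquad\text{for all } i \text{ and all } c\in\mc I_i .
\]
\end{thm}
\begin{proof}
Let $B_i=\ZR+F^*(c^{i,-})$, and let $X_i$ be the solution of Theorem \ref{thm:interval} for $\mc I_i$. The randomized minmax regret for $\mc I_i$ alone is at most $\ZR$, so
\begin{equation}
\label{eq:anchor}
c(X_i)\le F^*(c)+CB_i\qquad\text{for all } c\in\mc I_i .
\end{equation}
Let $d^i$ equal $0$ on $X_i$ and $c^{i,+}$ elsewhere, and let $h_i=c^{i,-}(X_i)$. By Lemma \ref{lma:regret},
\[
z^*:=\min_y\max_i\bigl(\E_{T\sim y}\,d^i(T)-h_i\bigr)\le\ZR .
\]

We next find a distribution $y$ with $\E_{T\sim y}\,d^i(T)-2h_i\le2z^*$ for all $i$. For a rational $z$, consider the following system in a probability vector $\lambda\in\mathbb R^k$:
\begin{equation}
\label{eq:dual}
\sum_{i=1}^k\lambda_i\bigl(d^i(T)-2h_i\bigr)\ge z\qquad\forall\,T\in\mc F .
\end{equation}
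The algorithm of Goemans and Williamson \cite{gw95} is a polynomial time $2$-approximation for every proper function and all nonnegative costs. Applied to the costs $\sum_i\lambda_id^i$, it returns a set $T$ for which the left side of \eqref{eq:dual} is at most $2z^*$.

Run the ellipsoid method \cite{gls}, testing each $\lambda$ against the constraint of this set $T$. If some $\lambda$ passes the test, then $z\le2z^*$. Otherwise we obtain polynomially many sets whose constraints are jointly infeasible. By linear programming duality, some distribution on these sets then has $\max_i(\E\,d^i(T)-2h_i)<z$, and we compute the best one. Binary search on $z$ yields a distribution whose value is less than $2z^*+\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. This value and $z^*$ are both values of integer matrix games in which one player has $k$ pure strategies, so their denominators have polynomial bit length. A sufficiently small $\varepsilon$ of polynomial bit length therefore gives value at most $2z^*$.

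Finally, let $c\in\mc I_i$. Every set $T$ satisfies $c(T)\le c(X_i)+d^i(T)$, and \eqref{eq:anchor} gives $h_i\le F^*(c^{i,-})+CB_i$. Hence
\[
\E_{T\sim y}\,c(T)\le F^*(c)+CB_i+2h_i+2\ZR\le F^*(c)+(3C+2)B_i. \qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For every constrained forest problem, we have shown that the randomized minmax regret can be matched in polynomial time, up to a constant factor and an unavoidable multiple of the nominal optimum. This holds under interval uncertainty, discrete scenario uncertainty and their combination. It answers the question of Mastin et al.\ \cite{mjc} about NP-hard nominal problems for this class, and it extends the constant guarantee of Ganesh et al.\ \cite{gmp} from Steiner trees to all proper functions.

The result is qualitative. The proof gives $\gamma=10^9$, and $C$ is quadratic in $\gamma$. Guarantees of practical size for Steiner forest will probably require a more direct way of converting a closed set into an exchange.

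The search in Section \ref{sec:improve} uses only the fact that $\nu$ is a maximum of polynomially many nonnegative additive functions, so it may apply elsewhere. The link between savings and feasibility is more delicate, since it relies on edges being freely removable from cycles. This fails for higher connectivity requirements, and it has no analog for the penalties in prize-collecting Steiner forest. We leave the existence of constant guarantees for those problems open.

\begin{thebibliography}{99}
\small
\bibitem{akr95} A.~Agrawal, P.~Klein, and R.~Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. \emph{SIAM Journal on Computing}, 24(3):440--456, 1995.
\bibitem{aissi09} H.~Aissi, C.~Bazgan, and D.~Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: A survey. \emph{European Journal of Operational Research}, 197(2):427--438, 2009.
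\bibitem{bl12} Y.~Bilu and N.~Linial. Are stable instances easy? \emph{Combinatorics, Probability and Computing}, 21(5):643--660, 2012.
\bibitem{cv02} R.~Carr and S.~Vempala. Randomized metarounding. \emph{Random Structures and Algorithms}, 20(3):343--352, 2002.
\bibitem{cc08} M.~Chleb\'ik and J.~Chleb\'ikov\'a. The Steiner tree problem on graphs: Inapproximability results. \emph{Theoretical Computer Science}, 406(3):207--214, 2008.
\bibitem{ej73} J.~Edmonds and E.~L. Johnson. Matching, Euler tours and the Chinese postman. \emph{Mathematical Programming}, 5:88--124, 1973.
\bibitem{gmp} A.~Ganesh, B.~M. Maggs, and D.~Panigrahi. Robust algorithms for TSP and Steiner tree. In \emph{ICALP}, 2020. arXiv:2005.08137.
\bibitem{gw95} M.~X. Goemans and D.~P. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM Journal on Computing}, 24(2):296--317, 1995.
\bibitem{gross18} M.~Gro\ss, A.~Gupta, A.~Kumar, J.~Matuschke, D.~R. Schmidt, M.~Schmidt, and J.~Verschae. A local-search algorithm for Steiner forest. In \emph{ITCS}, 2018.
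\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{gow} C.~Gr\"une, J.~B. Orlin, and L.~Wulf. Linear objective problems: A complexity framework for bilevel optimization. arXiv:2611.11375, 2026.
\bibitem{gk15} A.~Gupta and A.~Kumar. Greedy algorithms for Steiner forest. In \emph{STOC}, 2015.
\bibitem{kz06} A.~Kasperski and P.~Zieli\'nski. An approximation algorithm for interval data minmax regret combinatorial optimization problems. \emph{Information Processing Letters}, 97(5):177--180, 2006.
\bibitem{ks19} Y.~Kawase and H.~Sumita. Randomized strategies for robust combinatorial optimization. In \emph{AAAI}, 2019. arXiv:1805.07809.
\bibitem{kmn} R.~Klasing, T.~M\"omke, and \'E.~Naquin. A reusable framework for robust approximation algorithms in the interval uncertainty model. arXiv:2609.11621, 2026.
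\bibitem{ky97} P.~Kouvelis and G.~Yu. \emph{Robust Discrete Optimization and Its Applications}. Kluwer, 1997.
\bibitem{mm20} K.~Makarychev and Y.~Makarychev. Certified algorithms: Worst-case analysis and beyond. In \emph{ITCS}, 2020.
\bibitem{mjc} A.~Mastin, P.~Jaillet, and S.~Chin. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043, 2014.
\bibitem{oxley} J.~Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.
\end{thebibliography}

\end{document}
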